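# Optimal tests of fit for the low-rank and diagonal covariance model

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Close fit; factor analysis; Heywood case; Kullback–Leibler loss; minimax testing; moment matching; number of factors.

**Abstract.** We determine how many Gaussian observations are needed to test whether a $p\times p$ covariance matrix is the sum of an unknown diagonal matrix and a positive semi-definite matrix of rank at most $r$. Against all alternatives at Kullback–Leibler distance at least $\varepsilon$, the answer has order $p+pr/(\varepsilon\log^4r)$, for every $\varepsilon>0$ and every $r\ge2$ up to a fixed fraction of $p$. No condition on eigenvalues, factor strength or identifiability is imposed. The classical likelihood ratio test loses the entire factor $\log^4r$. We also solve the problem of close fit, in which the null hypothesis tolerates some misspecification: as the tolerance grows, $\log^4r$ decreases to $\log^2r$ at an explicit rate. A single statistic is optimal for all ranks and tolerances. It also selects a number of factors with the best possible guarantee of fit among rules that avoid overestimation.

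## 1. INTRODUCTION

### 1.1 Brief review

Wu, Qin & Zhu (2018) estimated large covariance matrices under the factor analysis model, in which the matrix is a low-rank part plus a diagonal part. Their theory turns on the distance $d_{r,r_0}$ from the true precision matrix, whose low-rank part has rank $r_0$, to the model of rank $r$. Their penalized likelihood discards a rank $r$ when $d_{r,r_0}^2\gg p\max(r_0,\log p)/n$. They also named hypothesis testing as a direction for further study. This raises a basic question: how far from the model must the truth be before any method can notice?

The classical tool is the likelihood ratio test of Lawley (1940) and Bartlett (1950). Since a model is seldom exact, Browne & Cudeck (1992) advocated testing close fit, meaning that the population discrepancy lies below a given tolerance. Both procedures rest on chi-squared approximations for fixed $p$, and these fail at the singular points of the model (Drton, 2009). In high dimensions, Bai & Ng (2002) selected the number of strong factors, and Cai, Ma & Wu (2015) found the optimal spike size for rank detection under spherical noise. Farnè (2026) considered local detection of one additional factor. For the simple null hypothesis of an identity covariance matrix, the optimal squared separation is $p/n$ (Cai & Ma, 2013). Onatski, Moreira & Hallin (2013) showed that a spike too weak to produce an outlying eigenvalue still affects the rest of the spectrum.

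A second line of work uses polynomial approximation and moment-matching priors (Lepski, Nemirovski & Spokoiny, 1999). These tools give logarithmic gains for support size (Wu & Yang, 2019), sparsity testing (Carpentier & Verzelen, 2019) and matrix spectra (Kong & Valiant, 2017; Thépaut & Verzelen, 2021). Recent work treats the spectrum and rank of a quantum state, where squared and fourth powers of logarithms also occur (Fanizza, O'Donnell & Wadhwa, 2026; Wang, 2026; Bakshi, Singh & Tan, 2026). We borrow the general strategy of this literature.

The matrix results just cited concern functions of a single spectrum. Membership in the factor model is not a spectral property, because it involves $p$ unknown diagonal entries. These entries may be unidentifiable, or arbitrarily close to zero (the Heywood cases), so they cannot simply be estimated and plugged in. To our knowledge, the optimal testing rate for this model has not been determined.

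### 1.2 Summary of this paper

Suppose the Kullback–Leibler distance to the $r$-factor model is either at most $\varepsilon_0$ or at least $\varepsilon_1$, where $\varepsilon_1/\varepsilon_0$ exceeds an absolute constant. Our main result is that, for $r$ up to a fixed fraction of $p$, the sample size necessary and sufficient to tell which has order

$$
n_*=p+\frac{p(r+1)}{\varepsilon_1\,\log^2(r+2)\,\log^2\{\min(\varepsilon_1/\varepsilon_0,\;r+2)\}}.\tag{1}
$$

Exact fit is the case $\varepsilon_0=0$, with $\varepsilon_1/0=\infty$.

Section 2 sets up the problem. Section 3 constructs a confidence bound for the distance. Its main ingredient is an estimate of spectral moments that holds simultaneously over all diagonal rescalings of the data. Section 4 gives the matching lower bound and shows that the likelihood ratio test falls short of it. Proofs are in the Appendix.

## 2. LACK OF FIT OF A LOW-RANK AND DIAGONAL DECOMPOSITION

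### 2.1 Notations

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_j(\cdot)$ for the $j$th largest singular value, $x_+=\max(x,0)$, and $\mathrm i$ for the imaginary unit. Let $\mathbf D^p_{++}$ be the set of positive definite diagonal matrices. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on a confidence level $\alpha$ where one is present.

### 2.2 Problem set-up

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma_0)$ vectors, where $\Sigma_0$ is any positive definite matrix, and let $S=n^{-1}\sum_tx_tx_t^T$. The model is

$$\mathbf F^r=\{L+D:\ L\succeq0,\ \operatorname{rank}L\le r,\ D\in\mathbf D^p_{++}\}.$$

Its *lack of fit* is

$$\rho_r=\rho_r(\Sigma_0)=\inf_{\Sigma\in\mathbf F^r}\{\operatorname{tr}(\Sigma_0\Sigma^{-1})-\log\det(\Sigma_0\Sigma^{-1})-p\}.$$

This is the population discrepancy of Browne & Cudeck (1992). When it is small and the eigenvalues of $\Sigma_0$ are bounded away from $0$ and $\infty$, it has the order of $d_{r,r_0}^2$. We test

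$$H_0:\rho_r\le\varepsilon_0\qquad\text{against}\qquad H_1:\rho_r\ge\varepsilon_1.\tag{2}$$

The *risk* of a test is the sum of its largest type I and type II error probabilities.

For $D\in\mathbf D^p_{++}$, let $\ell(D)$ and $\hat\ell(D)$ list the logarithms of the eigenvalues of $D^{-1}\Sigma_0$ and $D^{-1}S$ in nonincreasing order. For nonincreasing $v\in\mathbb R^p$, put

$$\mathcal I_r(v)=\{j:j>r\text{ or }v_j<0\},\qquad M_r(v)=\sum_{j\in\mathcal I_r(v)}h(v_j),\qquad h(x)=e^x-1-x.$$

For fixed $D$ the best $L$ is known (Wu, Qin & Zhu, 2018, Lemma 4). It gives $D^{-1/2}(L+D)D^{-1/2}$ the eigenvectors of $D^{-1/2}\Sigma_0D^{-1/2}$, with eigenvalues $\max(e^{\ell_j(D)},1)$ for $j\le r$ and $1$ for $j>r$. Hence

$$\rho_r=\inf_{D\in\mathbf D^p_{++}}M_r\{\ell(D)\}.\tag{3}$$

## 3. A CONFIDENCE BOUND FOR THE LACK OF FIT

### 3.1 The method

The entries of $\hat\ell(D)$ have errors of order $(p/n)^{1/2}$. To see below this scale, we use a second, complex-weighted sample covariance matrix. Define $w_1,\dots,w_n\in\mathbb C$ and $\tilde S$ by

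$$\sum_{k=0}^n\frac{z^k}{k!}=\prod_{t=1}^n(1+w_tz),\qquad\tilde S=\sum_{t=1}^nw_tx_tx_t^T.$$

Every polynomial of degree at most $n$ in the entries of $\tilde S$ is unbiased for its value at $\Sigma_0$ (Lemma 1). The zeros of the truncated exponential series were studied by Szegő (1924), and the same cancellation underlies complex time steps in numerical integration (George, Jung & Mangan, 2021).

For constants $A_1,A_2$, let $s=A_1(p/n)^{1/2}$ and

$$\varphi(x)=2\arctan\frac{1-e^{-x}}s,\qquad N(v)=\sum_{j=1}^p\min(v_j^2/s^2,1),$$

$$\tilde U(D)=\{s\tilde S+\mathrm i(\tilde S-D)\}\{s\tilde S-\mathrm i(\tilde S-D)\}^{-1}.$$

With $\Sigma_0$ in place of $\tilde S$, this Cayley transform has eigenvalues $e^{\mathrm i\varphi(\ell_j(D))}$. It therefore stays bounded however strong the factors are.

Let $D\in\mathbf D^p_{++}$ and let $v\in\mathbb R^p$ be nonincreasing. Call $(D,v)$ *admissible* if $\tilde U(D)$ exists and

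$$\max_j|v_j-\hat\ell_j(D)|\le s/8,\tag{4}$$

$$\Big|\operatorname{tr}\tilde U(D)^k-\sum_je^{\mathrm ik\varphi(v_j)}\Big|\le A_2^k\{1+N(v)\}^{2/3}\quad\text{for all }k\ge1.\tag{5}$$

Our statistic is

$$\hat\rho_r=\inf\{M_r(v):(D,v)\text{ is admissible}\},$$

with $\inf\emptyset=\infty$. We reject $H_0$ when $\hat\rho_r>\varepsilon_0$.

### 3.2 Accuracy

**Theorem 1.** *For each $\alpha\in(0,1)$ there are constants $A_1,A_2,C$ with the following property. If $n\ge A_1^2p$, then for every $\Sigma_0$, with probability at least $1-\alpha$,*

$$\hat\rho_r\ \le\ \rho_r\ \le\ \beta\hat\rho_r+\frac{Cp(r+1)}{n\log^2(r+2)\log^2\{\min(\beta,r+2)\}}\tag{6}$$

*simultaneously for all $0\le r\le p$ and all $\beta\ge C$.*

Let $r_0$ be the smallest $r$ with $\Sigma_0\in\mathbf F^r$, and let $\hat r$ be the smallest $r$ with $\hat\rho_r=0$. Taking $\beta$ large in (6) gives a guarantee for rank selection.

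**Corollary 1.** *On the event in Theorem 1,*

$$\hat r\le r_0\qquad\text{and}\qquad\rho_{\hat r}\le\frac{Cp(\hat r+1)}{n\log^4(\hat r+2)}.$$

### 3.3 Discussion

The threshold $p\max(r_0,\log p)/n$ of Section 1.1 is thus improved in three ways. The selected rank replaces the true rank, the term $\log p$ disappears, and a fourth power of a logarithm is gained. The bounded eigenvalue condition is also no longer needed.

The true diagonal is never estimated. Instead, we show that $(D,\ell(D))$ is admissible for every $D$ at once. It is essential that the error in (5) does not involve $p$, although $D$ ranges over a noncompact set of dimension $p$.

**Remark 1.** *The proof of Theorem 1 uses normality only through the concentration of Lipschitz functions. It remains valid for centered data such that $\Sigma_0^{-1/2}x_1$ satisfies a logarithmic Sobolev inequality, with constants depending on that inequality.*

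## 4. THE OPTIMAL SAMPLE SIZE

### 4.1 General tests

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $\varepsilon_1>0$ and $\varepsilon_0\ge0$, with $n_*$ given by (1).*

*(a) If $\varepsilon_1\ge C\varepsilon_0$ and $n\ge Cn_*$, the test of Section 3.1 with $\alpha=0.05$ has risk at most $0.1$ for (2).*

*(b) If $\varepsilon_1\ge2\varepsilon_0$, $r+1\le cp$ and $n\le cn_*$, every test has risk at least $1/2$ for (2).*

For $r+1\le cp$, the rate in Corollary 1 is therefore optimal. A selector that avoided overestimation and had a smaller order of lack of fit would contradict (b), through the test that rejects when the selected rank exceeds $r$.

### 4.2 The likelihood ratio test

The classical test compares $n\rho_r(S)$ with an upper quantile of the chi-squared distribution on $\mathrm{df}=\{(p-r)^2-p-r\}/2$ degrees of freedom. It loses the full logarithmic gain even in the regime it was designed for.

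**Theorem 3.** *There are absolute constants $c,C>0$ such that, for fixed $p$ and $r$ with $C\le r\le cp$, some sequence $\Sigma_n$ satisfies $\rho_r(\Sigma_n)\ge cpr/n$ for all large $n$ and*

$$\liminf_{n\to\infty}P_{\Sigma_n}\{n\rho_r(S)<\mathrm{df}-pr/2\}\ge0.9.$$

Under these alternatives the statistic falls below its nominal null mean. For large $r$, Theorem 1 shows that our test of exact fit detects them.

### 4.3 Discussion

The logarithms in (1) have a simple interpretation. About $K\asymp\log r$ moments in (5) are informative. A polynomial of degree $K$ resolves distances $1/K$ inside an interval, and $1/K^2$ at its end points. Under exact fit, $L\succeq0$ makes zero an end point of the range of $\ell(D)$. The lack of fit that can be hidden is then $r(s/K^2)^2$. Under close fit, negative entries are allowed and zero becomes an interior point, which gives $r(s/K)^2$. Formula (1) describes the passage between these cases.

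## 5. CONCLUSION

We have found the order of the sample size needed to test exact or close fit of the factor model, and an optimal rule for choosing the number of factors. The lower bound uses null matrices whose diagonal part is the identity. Thus the $p$ unknown diagonal entries cost only a constant factor, even when they are unidentifiable.

These results concern statistical efficiency. Like the maximum likelihood estimator, $\hat\rho_r$ requires a nonconvex search over $D$, and we do not claim a polynomial-time algorithm. Finding the minimum rank is NP-hard even when $\Sigma_0$ is known (Tunçel, Vavasis & Xu, 2022). We also leave open the sharp rates when $r$ is close to $p$ and when $\varepsilon_1/\varepsilon_0$ is below the constant in Theorem 2(a).

## BIBLIOGRAPHY

Bai, J. & Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70, 191–221.

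Bakshi, A., Singh, A. V. & Tan, X. (2026). Optimal spectrum estimation. arXiv:2609.30171.

Bartlett, M. S. (1950). Tests of significance in factor analysis. *Brit. J. Psychol. (Statist. Sect.)*, 3, 77–85.

Browne, M. W. & Cudeck, R. (1992). Alternative ways of assessing model fit. *Sociol. Methods Res.*, 21, 230–258.

Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19, 2359–2388.

Cai, T. T., Ma, Z. & Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 161, 781–815.

Carpentier, A. & Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47, 93–126.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.*, 37, 979–1012.

Fanizza, M., O'Donnell, R. & Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

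Farnè, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

George, J. D., Jung, S. Y. & Mangan, N. M. (2021). Walking into the complex plane to "order" better time integrators. arXiv:2110.04402.

Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, 45, 2218–2247.

Lawley, D. N. (1940). The estimation of factor loadings by the method of maximum likelihood. *Proc. Roy. Soc. Edinburgh*, 60, 64–82.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

Musco, C., Musco, C. & Woodruff, D. P. (2019). Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841.

Onatski, A., Moreira, M. J. & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 41, 1204–1231.

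Pollack, R. & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 573–577.

Szegő, G. (1924). Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 23, 50–64.

Thépaut, S. & Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Tunçel, L., Vavasis, S. A. & Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Q. (2026). A unified complexity framework for quantum property testing. arXiv:2608.02600.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 167–178.

Wu, Y., Qin, Y. & Zhu, M. (2018). High-dimensional covariance matrix estimation using a low-rank and diagonal decomposition. arXiv:1802.06048.

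Wu, Y. & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 857–883.

## APPENDIX

### Proof of Theorem 1

Note that $s\le1$. Work on the event of Lemma 3, on which $(D,\ell(D))$ is admissible for every $D$. Then (3) gives $\hat\rho_r\le\rho_r$.

Let $(D,v)$ be any admissible pair. Put $\ell=\ell(D)$, $\mu=M_r(\ell)/s^2$ and $\mu'=M_r(v)/s^2$. The function $\varphi$ is increasing and preserves signs. Since $|x|/2\le|1-e^{-x}|\le2|x|$ for $|x|\le1$, we have

$$\varphi(x)^2\le C\min(x^2/s^2,1)\le C'h(x)/s^2\qquad\text{for all }x.$$

In particular $N(\ell)\le r+C\mu$ and $N(v)\le r+C\mu'$. Applying (5) to both $\ell$ and $v$, we see that $a_j=\varphi(\ell_j)$ and $b_j=\varphi(v_j)$ satisfy the hypothesis of Lemma 4 with

$$\tau=CA_2^{4K}(1+r+\mu+\mu')^{2/3},\qquad\delta\le C\mu'.$$

By (4), $|\ell_j-v_j|\le s/4$. Split the indices $j\in\mathcal I_r(\ell)$ into two groups.

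If $|\ell_j|>s/2$, then $v_j$ has the sign of $\ell_j$, so $j\in\mathcal I_r(v)$. Moreover $h(\ell_j)\le Ch(v_j)$. For $|\ell_j|\le2$ this follows from $|v_j|\ge|\ell_j|/2$, and otherwise from the boundedness of $(\log h)'$ on $|x|\ge1$. These indices contribute at most $C\mu'$ to $\mu$.

If $|\ell_j|\le s/2$, then $|a_j|\le\pi/2$ and $h(\ell_j)\le Cs^2a_j^2$. Lemma 4 bounds the contribution of these indices.

Thus, for each integer $K\ge2$ and each $q\in[1,K]$,

$$\mu\le\frac{Cr}{(Kq)^2}+Ce^{Cq}\mu'+e^{C_1K}(1+r+\mu+\mu')^{2/3}.$$

For $a,x\ge0$ we have $ax^{2/3}\le x/(2K^4)+4K^8a^3$, as is seen by comparing $x^{1/3}$ with $2K^4a$. Choose $K=\max\{2,\lfloor c\log(r+2)\rfloor\}$ with $c$ so small that $K^{12}e^{3C_1K}\le C(r+1)$. Absorbing $\mu/(2K^4)$ on the left gives

$$\mu\le C(r+1)/(Kq)^2+e^{C_2q}\mu'.$$

For $\beta\ge e^{C_2}$ take $q=\min(K,C_2^{-1}\log\beta)$, so that $q\ge c\log\{\min(\beta,r+2)\}$. By (3), $\rho_r\le s^2\mu$. Taking the infimum over admissible pairs proves (6). ∎

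### Proof of Theorem 2

For (a), apply (6) with $\beta=\varepsilon_1/(2\varepsilon_0)$, or with any sufficiently large $\beta$ if $\varepsilon_0=0$. On the event in Theorem 1, $\rho_r\le\varepsilon_0$ implies acceptance. Conversely, acceptance implies $\rho_r<\varepsilon_1$ when $n\ge Cn_*$.

For (b), put $\beta=\min(\varepsilon_1/\varepsilon_0,r+2)\ge2$. We show that the risk is at least $1/2$ when $n\le p/4$, and also when $p\le n\le c(n_*-p)$. This suffices, because the minimal risk is nonincreasing in $n$. The condition $r+1\le cp$ lets us assume that $p$ is large.

For a unit vector $u$, let $\Lambda_{\theta,u}$ be the likelihood ratio of $n$ observations from $N(0,I+\theta uu^T)$ against $N(0,I)$. For $\theta,\theta'\in(-1,1/2]$, Gaussian integration gives

$$\mathbb E_I(\Lambda_{\theta,u}\Lambda_{\theta',u'})=\{1-\theta\theta'(u^Tu')^2\}^{-n/2}.\tag{7}$$

*Step 1: the case $n\le p/4$.* Compare $I\in\mathbf F^r$ with $\Sigma=I-(1-\eta)uu^T$, where $u$ is uniform on the sphere. By (7), the second moment of the mixture likelihood ratio is at most

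$$\mathbb E(1-u_1^2)^{-n/2}=\frac{\Gamma(\frac p2)\Gamma(\frac{p-n-1}2)}{\Gamma(\frac{p-1}2)\Gamma(\frac{p-n}2)}\le\Big(\frac{p-1}{p-n-2}\Big)^{1/2}\le1.21.$$

Here we used the log-convexity of $\Gamma$ and $p\ge20$. The total variation distance is therefore at most $0.23$, for every $\eta\in(0,1)$.

If $\rho_r(\Sigma)<\varepsilon_1$, then some $L+D\in\mathbf F^r$ satisfies $b^{-1}\Sigma\preceq L+D\preceq b\Sigma$, where $b$ depends only on $\varepsilon_1$. Then $\|D\|\ge\sigma_{r+1}(L+D)\ge1/b$, and so $b\eta\ge u^TDu\ge\min_ju_j^2/b$. For small $\eta$ this has probability at most $0.01$. The risk is thus at least $0.76$.

*Step 2: priors for $n\ge p$.* Let $m=4(r+1)$ and $q=q_0+\lceil\log_2\beta\rceil$, where $q_0\ge4$ is a large absolute integer. Let $k\ge9$ be the smallest odd integer for which $K=2kq\ge\log_2(100m)$. Then $K\le C\log(r+2)$ and $q\le C\log\beta$. Take $a,\mu_0,\mu_1$ from Lemma 5, and set

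$$\Sigma=I+\theta\sum_{j=1}^m\xi_ju_ju_j^T,\qquad0<\theta\le\{p/(8n)\}^{1/2}.\tag{8}$$

Here $V=(u_1,\dots,u_m)$ is a uniformly distributed orthonormal frame. Independently of $V$, the $\xi_j$ are drawn independently from $\mu_0$ for the null prior and from $\mu_1$ for the alternative prior.

Under the alternative prior, at least $2(r+1)$ of the $\xi_j$ equal $a$ with probability at least $0.98$, by Markov's inequality. Split $V$ into its first $\lfloor p/2\rfloor$ rows $V_1$ and its remaining rows $V_2$. Write $V=G(G^TG)^{-1/2}$ with $G$ Gaussian. The usual bounds on extreme singular values of Gaussian matrices give $\sigma_m(V_1),\sigma_m(V_2)\ge1/2$ with probability at least $0.99$, since $m/p$ is small.

On these two events, the block $\theta V_1\operatorname{diag}(\xi)V_2^T$ of $\Sigma$ has $2(r+1)$ singular values at least $\theta a/4$. Lemma 6 gives $\rho_r(\Sigma)\ge c_1(r+1)\theta^2a^2$. Define $\theta$ by

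$$c_1(r+1)\theta^2a^2=\varepsilon_1.$$

Since $a\ge c/(Kq)$, the restriction in (8) holds when $n\le c(n_*-p)$. Thus $H_1$ has prior probability at least $0.97$.

Under the null prior, at most $r$ of the $\xi_j$ are nonzero with probability at least $0.96$. On this event, deleting the negative terms of (8) leaves a member of $\mathbf F^r$. Hence $\rho_r(\Sigma)\le Y:=\theta^2\sum_{\xi_j<0}\xi_j^2$. Lemma 5 gives

$$\mathbb EY\le C4^{-q}\varepsilon_1,\qquad P(Y>0)\le4m16^{-q}.$$

Use the first bound if $\beta=\varepsilon_1/\varepsilon_0$, and the second if $\beta=r+2$. In both cases $P(Y>\varepsilon_0)\le0.01$ for large $q_0$. Thus $H_0$ has prior probability at least $0.95$.

*Step 3: the two mixtures are close.* Change the law of the $\xi_j$ from $\mu_0$ to $\mu_1$ one index at a time. When changing index $j$, condition on all the other pairs $(\xi_l,u_l)$. Then $u_j$ is uniform on the sphere of a subspace of dimension $p'=p-m+1\ge p/2$. Only the projection of the data on this subspace depends on $(\xi_j,u_j)$, and it is independent of the complementary projection.

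Write $(x)_l=x(x+1)\cdots(x+l-1)$. Expand (7) and use $\mathbb E(u^Tu')^{2l}=(1/2)_l/(p'/2)_l$. The squared $L^2$ distance between the two conditional likelihood ratios equals

$$\sum_{l>K}\frac{(n/2)_l\,(1/2)_l}{l!\,(p'/2)_l}\,\theta^{2l}\Big\{\int x^l\,d(\mu_1-\mu_0)\Big\}^2\le4\sum_{l>K}\Big(\frac{n\theta^2}{p'}\Big)^l\le\frac43\,4^{-K}.$$

Each change costs at most $2^{-K}$ in total variation, so the mixtures differ by at most $m2^{-K}\le0.01$. The risk is at least $1-0.01-0.03-0.05>1/2$. ∎

### Proof of Theorem 3

Let $e_j$ be the coordinate vectors, and set

$$A=0.1\sqrt p\sum_{j=1}^{2r}(e_je_{j+2r}^T+e_{j+2r}e_j^T),\qquad\Sigma_n=I+A/\sqrt n.$$

Lemma 6 gives $\rho_r(\Sigma_n)\ge cpr/n$ for large $n$.

If $\hat C$ is the sample correlation matrix, then $\sqrt n(\hat C-I)$ converges in law to $Y=A+G$. Here $G$ is symmetric, with zero diagonal and independent standard normal entries above it. Take $D=\operatorname{diag}(S)$ in the sample version of (3). This bounds $n\rho_r(S)$ by a variable that converges in law to

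$$T=\tfrac12\|Y\|_F^2-\tfrac12\sum_{j\le r}\{\lambda_j(Y)\}_+^2,$$

where $\lambda_j$ is the $j$th largest eigenvalue.

The first term is noncentral chi-squared, with mean $p(p-1)/2+0.02pr\le\mathrm{df}+1.02pr$ and variance at most $2p^2$. It exceeds its mean by $7p$ with probability at most $0.05$. By the semicircle law, $\lambda_r(G)\ge1.9\sqrt p$ with probability at least $0.95$ when $r/p$ is small and $p$ is large. In that case $\lambda_r(Y)\ge1.8\sqrt p$. Hence, with probability at least $0.9$,

$$T\le\mathrm{df}-0.6pr+7p<\mathrm{df}-pr/2,$$

provided $r>70$. The portmanteau theorem finishes the proof. ∎

## Lemmas and proofs of lemmas

Lemmas 1–3 establish admissibility of the true spectrum for every $D$. Lemma 4 converts moments into lack of fit. Lemmas 5 and 6 serve the lower bounds.

**Lemma 1.** *The weights satisfy $\sum_tw_t=1$ and $|w_t|\le4/n$. Every homogeneous polynomial of degree $1,\dots,n$ in the entries of $\tilde S-\Sigma_0$ has mean zero.*

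*Proof.* Let $P(z)=\sum_{k\le n}z^k/k!$. Since $\log P(z)=z+O(z^{n+1})$, we have $\sum w_t=1$ and $\sum w_t^k=0$ for $2\le k\le n$. For $|z|\le n/4$,

$$|1-e^{-z}P(z)|=\Big|\int_0^z\frac{e^{-u}u^n}{n!}\,du\Big|\le\frac{e^{n/4}(n/4)^{n+1}}{(n+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{n+1}<1.$$

So the zeros $-1/w_t$ of $P$ have modulus greater than $n/4$.

By independence and multilinearity, a joint cumulant of order $k$ of entries of $\tilde S-\Sigma_0$ equals $\sum_tw_t^k$ times the corresponding cumulant of $x_1x_1^T-\Sigma_0$. It vanishes for $1\le k\le n$, and hence so do the joint moments of these orders. ∎

For $0<s\le1$, define

$$B(D)=\Sigma_0^{-1/2}D\Sigma_0^{-1/2},\qquad R(D)=s[sI-\mathrm i\{I-B(D)\}]^{-1}.$$

The matrix $R(D)$ is normal, with eigenvalues $\{1+e^{\mathrm i\varphi(\ell_j(D))}\}/2$. Therefore $\|R(D)\|\le1$ and $\|R(D)-I\|_F^2\le4N\{\ell(D)\}$. Put $\mathcal R_m=\{R(D):N\{\ell(D)\}\le m\}$.

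The next proof starts from the principle that two nearly valid diagonals differ substantially in only a few coordinates. Versions of it appear in Wu, Qin & Zhu (2018, Lemmas 2 and 3) and Musco, Musco & Woodruff (2019, Appendix A).

**Lemma 2.** *For $m\ge1$ and $0<u\le1$, the set $\mathcal R_m$ is covered by $\exp\{Cp\log(2m/u)\}$ Frobenius balls of radius $u\sqrt m$.*

*Proof.* Fix $D_0$ with $N\{\ell(D_0)\}\le m$. Write any other such matrix as $D=D_0\operatorname{diag}(e^{y_j})$. The numbers $e^{y_j/2}$ are the singular values of $(D^{1/2}\Sigma_0^{-1/2})(\Sigma_0^{1/2}D_0^{-1/2})$.

Use Weyl's inequality $\sigma_{2j-1}(PQ)\le\sigma_j(P)\sigma_j(Q)$. It bounds the $(2j-1)$th and $2j$th largest entries of $y$ by the sum of the $j$th largest entries of $-\ell(D)$ and $\ell(D_0)$. The inverse product gives the corresponding bound for $-y$. Consequently

$$N(y)\le4N\{\ell(D)\}+4N\{\ell(D_0)\}\le8m.$$

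The set $H=\{j:|y_j|>s\}$ thus has size $g\le\min(8m,p)$, and $\|y_{H^c}\|_2\le s\sqrt{8m}$. There are at most $2^p$ choices of $H$.

Put $W=R\Sigma_0^{-1/2}D^{1/2}$. Differentiation gives $dR=-(\mathrm i/s)W\operatorname{diag}(dy)W^T$, and

$$\|W\|^2\le\sup_{t>0}\frac{ts^2}{s^2+(1-t)^2}\le2.$$

So $y\mapsto R$ is $(2/s)$-Lipschitz on all of $\mathbb R^p$. Rounding $y_{H^c}$ to a net with $(C/u)^p$ points changes $R$ by at most $u\sqrt m/2$.

Now fix $H\ne\emptyset$ and the rounded $y_{H^c}$. The remaining coordinates are unbounded, so we count their effect algebraically. By Cramer's rule, the real and imaginary parts of each entry of $R$ have the form $P/Q\in[-1,1]$. Here $P$ and $Q>0$ are real polynomials of degree at most $2p$ in $(D_{jj})_{j\in H}$. Let $t$ run over a grid of $[-1,1]$ with spacing at most $u/(4p)$. The signs of the resulting $O(p^3/u)$ polynomials $P-tQ$ determine $R$ to within $u/2$ in Frobenius norm.

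A family of $T\ge g$ real polynomials of degree at most $d$ in $g$ variables has at most $(CdT/g)^g$ sign patterns (Warren, 1968; Pollack & Roy, 1993). The logarithm of the total number of balls is therefore at most

$$p\log(C/u)+g\log(Cp^4/u).$$

Finally, $g\log p\le g\log g+p\le p\log(8m)+p$. ∎

**Lemma 3.** *For each $\alpha\in(0,1)$ there are $A_1,A_2\ge1$ such that, if $n\ge A_1^2p$, then with probability at least $1-\alpha$ the pair $(D,\ell(D))$ is admissible for every $D\in\mathbf D^p_{++}$.*

*Proof.* Let $Z=\Sigma_0^{-1/2}(x_1,\dots,x_n)$, and put

$$E=Z\operatorname{diag}(w)Z^T-I,\qquad E_0=ZZ^T/n-I,\qquad F=E/s.$$

*Step 1: a good event.* Apply Bernstein's inequality and a net of the sphere to $E_0$ and to the real and imaginary parts of $E$, using $|w_t|\le4/n$. Each operator norm is at most $C[\{(p+u)/n\}^{1/2}+(p+u)/n]$ with probability at least $1-e^{-u}$. Hence the $L^{2p}$ norms of $\|E\|$ and $\|E_0\|$ are at most $C(p/n)^{1/2}$.

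For large $A_1$ these norms are at most $s/16$. By Markov's inequality, we may also arrange that

$$\mathcal G=\{\max(\|E\|,\|E_0\|)\le s/16\}\qquad\text{satisfies}\qquad P(\mathcal G^c)\le(\alpha/2)16^{-p}.$$

On $\mathcal G$ we have $(1-s/16)\Sigma_0\preceq S\preceq(1+s/16)\Sigma_0$, which gives (4) for all $D$. For $Z,Z'\in\mathcal G$ and $A_1\ge12$,

$$\|F(Z)-F(Z')\|_F\le\frac4{ns}(\|Z\|+\|Z'\|)\|Z-Z'\|_F\le p^{-1/2}\|Z-Z'\|_F.\tag{9}$$

*Step 2: a deterministic bound.* On the convex set of complex matrices with $\|R\|\le1$ and $\|F\|\le1/4$, define

$$U(R,F)=2(I+sF)R\{I+(s-\mathrm i)FR\}^{-1}-I,$$

$$\Phi_k(R,F)=\operatorname{tr}U(R,F)^k-\operatorname{tr}U(R,0)^k.$$

The inverse has norm at most $2$. Observe that

$$(s-\mathrm i)(I+E)+\mathrm iB(D)=s\{I+(s-\mathrm i)FR(D)\}R(D)^{-1}.$$

So on $\mathcal G$ the matrix $\tilde U(D)$ exists and is similar to $U(R(D),F)$. The left side of (5) at $v=\ell(D)$ is thus $|\Phi_k(R(D),F)|$.

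The mixed derivative of $\Phi_k$ in directions $\dot R,\dot F$ is a sum of $O(k^2)$ traces. Each contains one factor $\dot R$, one factor $\dot F$, and $O(k)$ factors of bounded operator norm. Its modulus is therefore at most $C^k\|\dot R\|_F\|\dot F\|_F$. Fix $R,R'$, and put

$$\Delta(F)=\Phi_k(R,F)-\Phi_k(R',F),\qquad b=C^k\|R-R'\|_F.$$

Integrating the mixed derivative gives

$$|\Delta(F)-\Delta(F')|\le b\|F-F'\|_F,\qquad\Delta(0)=0.\tag{10}$$

*Step 3: the bias of an increment.* The function $\Delta$ is holomorphic, and $|\Delta|\le b\sqrt p$ on $\|F\|\le1/4$. By Cauchy's estimate, its homogeneous Taylor terms satisfy $|\Delta_j(F)|\le b\sqrt p\,(4\|F\|)^j$ for every $F$. Lemma 1 gives $\mathbb E\Delta_j(F)=0$ for $1\le j\le p$. Hence

$$\mathbb E(\Delta1_{\mathcal G})=\sum_{j>p}\mathbb E(\Delta_j1_{\mathcal G})-\sum_{j=1}^p\mathbb E(\Delta_j1_{\mathcal G^c}).$$

The Cauchy–Schwarz inequality and Step 1 now give

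$$|\mathbb E(\Delta1_{\mathcal G})|\le b\sqrt p\Big\{\sum_{j>p}4^{-j}+P(\mathcal G^c)^{1/2}\sum_{j=1}^p4^{-j}\Big\}\le\frac b{\sqrt p}.\tag{11}$$

*Step 4: chaining.* By (9) and (10), the real and imaginary parts of $\Delta$ are $(b/\sqrt p)$-Lipschitz functions of $Z\in\mathcal G$. Extend them to all $Z$ with the same constant and apply Gaussian concentration. Since $P(\mathcal G)\ge1/2$, conditioning on $\mathcal G$ increases sub-Gaussian norms by at most a constant factor. Together with (11), this shows that under $P(\cdot\mid\mathcal G)$,

$$\|\Phi_k(R,F)-\Phi_k(R',F)\|_{\psi_2}\le C^kp^{-1/2}\|R-R'\|_F.$$

Since $\Phi_k(0,F)=0$, each $\Phi_k(R,F)$ itself has sub-Gaussian norm at most $C^k$.

Dudley's inequality bounds the expected supremum of sub-Gaussian increments by the entropy integral (Vershynin, 2018, Section 8.1). The diameter of $\mathcal R_m$ is at most $4\sqrt m$, so Lemma 2 yields

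$$\mathbb E\Big(\sup_{\mathcal R_m}|\Phi_k|\ \Big|\ \mathcal G\Big)\le C^k\Big\{1+\sqrt{\frac mp}\int_0^1\sqrt{p\log(2m/u)}\,du\Big\}\le C_3^k\sqrt{m\log(2m)}.$$

The dimension has cancelled. It follows that

$$\sum_{k\ge1}\ \sum_{m=1,2,4,\dots}(2C_3)^{-k}m^{-2/3}\sup_{\mathcal R_m}|\Phi_k|$$

has bounded conditional expectation, with empty suprema read as zero. This sum is at most $C/\alpha$ with conditional probability at least $1-\alpha/2$. For each $D$, choose a power of two $m$ between $1+N\{\ell(D)\}$ and twice that number. Then (5) follows for a suitable $A_2$. ∎

**Lemma 4.** *Let $a,b\in(-\pi,\pi)^p$ be nonincreasing, let $K\ge2$ be an integer, and let $1\le q\le K$. Suppose that $|\sum_je^{\mathrm ika_j}-\sum_je^{\mathrm ikb_j}|\le\tau$ for $1\le k\le4K$. With $\delta=\sum_{j\in\mathcal I_r(b)}b_j^2$,*

$$\sum_{j\in\mathcal I_r(a),\ a_j\ge-\pi/2}a_j^2\le C\Big\{\frac r{(Kq)^2}+e^{Cq}\delta+e^{CK}\tau\Big\}.\tag{12}$$

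*Proof.* Let $f$ be a trigonometric polynomial of degree at most $4K$ with $0\le f\le e^{CK}$. Suppose that $f\le f_1$ on $[0,\pi]$ and $f(x)\le f_2x^2$ on $[-\pi,\pi]$. Its Fourier coefficients are bounded by $e^{CK}$, so

$$\sum_jf(a_j)\le\sum_jf(b_j)+e^{C'K}\tau\le rf_1+f_2\delta+e^{C'K}\tau.\tag{13}$$

We apply (13) to three functions, built from two kernels.

*Step 1: the kernels.* Consider the Fejér polynomial

$$P(y)=\prod_{j=1}^{K-1}\Big\{1-\frac y{\sin^2(j\pi/K)}\Big\},\qquad P(\sin^2u)=\Big(\frac{\sin Ku}{K\sin u}\Big)^2.$$

On $[0,1]$ we have $0\le P(y)\le(1+K^2y/\pi^2)^{-1}$. For $y\le2/K^2$ this follows from the first factor of the product, and for larger $y$ from $P(y)\le1/(K^2y)$. Also $1\le P(-\sinh^2u)\le e^{2Ku}$ for $u\ge0$.

Put $\gamma=q/K\le1$, and define

$$y(x)=\frac{\sin(x/2)\sin\{(x+\gamma)/2\}}{\cos^2(\gamma/4)},\qquad J(x)=P\{y(x)\}.$$

The function $y$ is a trigonometric polynomial of degree one with range $[-\tan^2(\gamma/4),1]$. It is nonpositive on $[-\gamma,0]$ and at least $\gamma x/\pi^2$ on $[0,\pi]$. Hence $J$ has degree $K-1$, $J(0)=1$ and $0\le J\le e^q$. With $c_0=\pi^{-4}$,

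$$J\ge1\text{ on }[-\gamma,0],\qquad J(x)\le(1+c_0Kqx)^{-1}\text{ on }[0,\pi].$$

Bernstein's inequality for trigonometric polynomials gives $|J(x)-1|\le Ke^q|x|$.

Let $g$ be the Jackson kernel, the probability density on the circle proportional to $\{\sin(Kx/2)/\sin(x/2)\}^6$. It has degree $3K-3$, and

$$\int_{|x|>u}g\le C(Ku)^{-5},\qquad\int|x|g\le C/K,\qquad\int_0^{\pi/4}g\ge c.$$

*Step 2: negative entries.* Let $G$ be the circular convolution of $g$ with the indicator of $[-3\pi/4,-\gamma]$. Then $G\ge c$ on $[-\pi/2,-\gamma]$, and $G(x)\le C\{K(x+\gamma)\}^{-5}$ on $[0,\pi]$. The function

$$f(x)=(1-\cos x)\{J(x)^2+G(x)\}$$

is at least $cx^2$ on $[-\pi/2,0]$. It satisfies (13) with $f_1=C/(Kq)^2$ and $f_2=e^{2q}$. This bounds the contribution of the negative entries to (12).

It remains to bound $X=\sum_{j>r}(a_j)_+^2$. We may assume that $r<p$ and $t=a_{r+1}>0$. Let $C_*$ be a large absolute constant.

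*Step 3: the case $t\le C_*\gamma$.* Take $f=(1-J^2)^2$, for which $f_1=1$ and $f_2=4K^2e^{4q}$. For $x\in[0,\pi]$ and $z=c_0Kqx$,

$$f(x)\ge\frac{z^2(2+z)^2}{(1+z)^4}\ge\frac{z^2}{2+z^2}.$$

Put $z_0=c_0Kqt\le Cq^2$. The first $r$ entries of $a$ are at least $t$, and the others are at most $t$. Therefore

$$\sum_jf(a_j)\ge r+\frac{(c_0Kq)^2X-2r}{2+z_0^2}.$$

Comparison with (13) bounds $X$ by the right side of (12).

*Step 4: the case $t>C_*\gamma$.* Now $Kt\ge C_*q$. Let $\psi(x)=(1-4x^2/t^2)_+^4$, let $Q=\psi*g$, and take $f=Q(0)-Q$. The function $Q$ is even and takes values in $[0,1]$. For large $C_*$,

$$|Q''|\le C/t^2,\qquad|Q''-\psi''|\le C/(Kt^3)\le1/t^2.$$

Thus, for $|x|\le t$,

$$f(x)\ge1-\psi(x)-\frac{x^2}{2t^2}\ge\frac{x^2}{2t^2}.$$

In particular $Q(0)\ge1/2$. For $t\le|x|\le\pi$ we have $Q(x)\le C(Kt)^{-5}\le1/2$. So $f\ge0$, and (13) applies with $f_1=Q(0)$ and $f_2=C/t^2$. It gives

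$$r\{Q(0)-C(Kt)^{-5}\}+\frac X{2t^2}\le rQ(0)+\frac{C\delta}{t^2}+e^{CK}\tau.$$

Since $t^2(Kt)^{-5}\le(Kq)^{-2}$, the bound (12) follows. ∎

**Lemma 5.** *Let $q\ge4$ be an integer, let $k\ge9$ be odd, and put $K=2kq$. There are $a\in[c/(Kq),1]$ and probability measures $\mu_0,\mu_1$ on $[-1,1]$, with the same first $K$ moments, such that*

$$\mu_1(\{a\})\ge0.99,\quad\mu_0(\{0\})\ge0.99,\quad\mu_0([-1,0))\le4\cdot16^{-q},\quad\int_{x<0}x^2\,d\mu_0\le C4^{-q}a^2.$$

*Proof.* We begin with a Chebyshev construction of the kind used by Wu & Yang (2019). Let $\kappa=10^{-4}$ and $b=\kappa/K^2$. For $0\le j\le K$, put

$$y_j=b+(1-b)\sin^2\{j\pi/(2K)\}\ge j^2/K^2.$$

Let $\epsilon_j=(-1)^j$, halved at $j=0$ and $j=K$. By discrete Chebyshev orthogonality, $\sum_j\epsilon_jf(y_j)=0$ for every polynomial $f$ of degree less than $K$. Hence the signed measure

$$\zeta=\sum_{j=0}^K\frac{2b\epsilon_j}{y_j}(\delta_{y_j}-\delta_0)$$

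annihilates polynomials of degree at most $K$. It differs from $\delta_b-\delta_0$ by a measure of total absolute mass at most $4\kappa\sum_{j\ge1}j^{-2}\le7\kappa$.

Put $\gamma=4/k$. For $y\in[0,1]$, the equation $4x(x+\gamma)=y$ has roots $x^+(y)\in[0,1/2]$ and $x^-(y)\in[-1,-\gamma]$. Set $a=x^+(b)$. Then

$$\kappa/(128kq^2)\le a\le\kappa/(64kq^2).$$

Let $T_k$ be the Chebyshev polynomial, and put $\omega(x)=\{T_k(x)/(kx)\}^{2q}$. Since $k$ is odd, $\omega$ is a polynomial of degree at most $K$, and $|T_k(x)|=|\sin(k\arcsin x)|$. It follows that $0\le\omega\le1$ on $[-1,1]$, that $\omega(0)=1$, and that $\omega(a)\ge1-qk^2a^2/3\ge1-\kappa$. On $[-1,-\gamma]$,

$$\omega(x)\le16^{-q},\qquad x^2\omega(x)\le16^{1-q}/k^2.\tag{14}$$

Define a signed measure $\nu$ by

$$\int f\,d\nu=\int\big[(\omega f)\{x^+(y)\}+(\omega f)\{x^-(y)\}\big]\,d\zeta(y).$$

If $f$ has degree at most $K$, the integrand is a symmetric polynomial of degree at most $2K$ in the two roots. Their sum is $-\gamma$ and their product is $-y/4$, so it has degree at most $K$ in $y$. Thus $\int f\,d\nu=0$.

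The measure $\nu$ differs from $\delta_a-\delta_0$ by total absolute mass at most $8\kappa+3\cdot16^{-q}\le10^{-3}$. Its positive and negative parts have the same mass, which lies in $[0.999,1.001]$. Normalize them to obtain $\mu_1$ and $\mu_0$. The moment identities and the first two bounds follow. The last two follow from (14) and $16^{-q}/k^2\le Cq^416^{-q}a^2\le C4^{-q}a^2$. ∎

**Lemma 6.** *Let $\Sigma\succ0$ with $\|\Sigma\|\le2$. Suppose a submatrix of $\Sigma$ with disjoint row and column sets has $r+g$ singular values at least $t$, where $0<t\le1$. Then $\rho_r(\Sigma)\ge cgt^2$.*

*Proof.* The same submatrix of any $\Sigma'\in\mathbf F^r$ has rank at most $r$, so $\sigma_g(\Sigma-\Sigma')\ge t$. Hence $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ has at least $g$ eigenvalues $u$ with $|u-1|\ge t/2$. Each contributes $h(-\log u)\ge ct^2$ to the loss. ∎
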